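\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\gauss}{\varphi_\sigma}
\newcommand{\Gauss}{\mathcal{N}_\sigma}
\newcommand{\gtv}{\delta_{\mathsf{TV}}^{(\sigma)}}
\newcommand{\gchi}{\chi^2_{\sigma}}
\newcommand{\BP}{B_P^{(\sigma)}}
\newcommand{\dto}{\stackrel{d}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof of the Limit Theorems for Smooth Total Variation and $\chi^2$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After Gaussian smoothing, an empirical measure can be compared with its population in total variation (TV) distance and in $\chi^2$-divergence. Goldfeld and Kato found the limit distributions of both quantities, in every dimension, by means of the central limit theorem (CLT) in $L^p$ spaces. We prove their two theorems, with the same hypotheses and conclusions, by one short argument that needs the CLT only for bounded random vectors in $\R^k$. The smoothed empirical process has exactly the covariance of its Gaussian limit. A single finite grid therefore approximates the limit and all sample sizes at once, and refining the grid produces the required version of the limit process. We also show in a few lines that, when either hypothesis fails, the corresponding normalized divergence tends to infinity in probability.
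\end{abstract}

\section{Introduction}

Inference based on a statistical divergence requires knowing how large the divergence becomes through sampling error alone. For the total variation (TV) distance and the $\chi^2$-divergence, the direct answer is uninformative. If $P$ has a density on $\R^d$, then the empirical measure $P_n$ of $n$ independent observations is singular to $P$, and both divergences take their largest possible values.

Convolving $P_n$ and $P$ with $\Gauss:=\mathcal{N}(0,\sigma^2\mathrm{I}_d)$ removes the singularity. Convergence rates for the resulting smooth divergences $\gtv(P_n,P)$ and $\gchi(P_n\|P)$ were obtained in \cite{GGNP}, and distribution-free confidence bounds for smooth TV appear in \cite{HB}. Goldfeld and Kato \cite{GK} showed that, under integrability conditions on $P$, the variables $\sqrt n\,\gtv(P_n,P)$ and $n\gchi(P_n\|P)$ converge in distribution to integral functionals of a Gaussian process.

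This paper gives an elementary proof of both limit theorems. Each divergence is a function of a norm of the smoothed empirical process, whose covariance does not depend on $n$. We replace the process by a step function, setting it to zero outside a cube and rounding its argument to a grid inside. The integrability condition controls the first error, and the Lipschitz property of the Gaussian density controls the second. Both estimates involve only the covariance, so they hold for every $n$ and for the limit simultaneously. The step function is determined by finitely many sample means, to which the ordinary central limit theorem (CLT) applies.

The closest earlier proof is the original one in \cite{GK}. It uses the CLT in $L^p$ \cite[Proposition~2.1.11]{VW}, which the appendix of \cite{GK} derives from a Banach space CLT \cite[Theorem~10.10]{LT} and a series construction of an $L^p$-valued Gaussian variable. A result of \cite{By} serves to identify such variables with processes. Sreekumar, Goldfeld and Kato \cite{SGK} later treated more divergences and sampling schemes by the functional delta method, with the same CLT as an input. We know of no earlier proof of these theorems that avoids an infinite-dimensional CLT. The proof below uses no such theorem and does not reproduce its machinery: there is no tightness criterion, symmetrization, orthonormal expansion or theory of Gaussian measures.

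The devices we use are classical. Proving convergence of random integrals through Riemann sums goes back at least to Gikhman and Skorokhod \cite[Ch.~IX]{GS}; see also \cite[Appendix~I]{IH}, and \cite[Theorem~3.2]{Bi} for the underlying approximation principle. Measurable versions are built by discretization in Doob \cite[Ch.~II]{Do}. Grinblat \cite{Gr} and Cremers and Kadelka \cite{CK} give general criteria for passing from finite-dimensional distributions to integrals, without any continuity assumption. Those criteria start from a measurable limit process and rest on convergence of moments or uniform integrability. Here one second-moment estimate gives both the limit process and the convergence. Our contribution is the observation that this estimate suffices under the exact conditions of \cite{GK}.

The argument also separates the roles of the assumptions. On a bounded set, smoothing alone yields the limit for every $P$. The conditions on $P$ serve only to discard the complement of that set, and Propositions~\ref{prop:tv} and~\ref{prop:chi} show that they cannot be weakened.

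\textbf{Notation:} Fix $d\ge1$, $\sigma>0$ and a Borel probability measure $P$ on $\R^d$. Let $X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) with law $P$, and let $P_n:=n^{-1}\sum_{i=1}^n\delta_{X_i}$. We write $\|\cdot\|$ for the Euclidean norm and $\gauss(x):=(2\pi\sigma^2)^{-d/2}e^{-\|x\|^2/(2\sigma^2)}$. For a probability measure $Q$, the density of $Q*\Gauss$ is $Q*\gauss(x):=\int\gauss(x-y)\dd Q(y)$. Set
\[
\rho(x):=P*\gauss(x),\qquad s(x):=\sqrt{\Var_P\big(\gauss(x-\cdot)\big)}.
\]
Both functions are continuous, and $\rho>0$. Two processes are versions of each other if their finite-dimensional distributions agree. Integrals with no stated domain are over $\R^d$.

\section{Limit Distribution Results}

Both limits are expressed through the centered Gaussian process $\BP$ on $\R^d$ with covariance
\begin{equation}\label{eq:cov}
\E\big[\BP(x)\BP(y)\big]=\Cov_P\big(\gauss(x-\cdot),\gauss(y-\cdot)\big).
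\end{equation}
The textbook facts on convergence in distribution that we use are stated in Appendix~\ref{app}.

\subsection{Smooth Total Variation Distance}

The TV distance between $P_n*\Gauss$ and $P*\Gauss$ is
\[
\gtv(P_n,P)=\frac12\int\big|P_n*\gauss(x)-\rho(x)\big|\dd x.
\]

\begin{theorem}[{Limit distribution for $\gtv$; \cite[Theorem~1]{GK}}]\label{thm:tv}
Assume that
\begin{equation}\label{eq:tvcond}
\int s(x)\dd x<\infty.
\end{equation}
Then $\BP$ has a version that is a random element of $L^1(\R^d)$, and for this version
\begin{subequations}
\begin{equation}\label{eq:tvlim}
\sqrt n\,\gtv(P_n,P)\dto\frac12\int\big|\BP(x)\big|\dd x.
\end{equation}
Moreover, for every $n$,
\begin{equation}\label{eq:tvmean}
\sqrt n\,\E\big[\gtv(P_n,P)\big]\le\frac12\int s(x)\dd x.
\end{equation}
\end{subequations}
\end{theorem}

By \cite[Proposition~1]{GK}, Condition~\eqref{eq:tvcond} is necessary for $\sqrt n\,\gtv(P_n,P)$ to be stochastically bounded. That proof uses the inequalities of Hoffmann-J{\o}rgensen and Montgomery-Smith. The scalar CLT and Fatou's lemma already give a stronger conclusion.

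\begin{proposition}[Sharpness of Condition~\eqref{eq:tvcond}]\label{prop:tv}
If \eqref{eq:tvcond} fails, then $\sqrt n\,\gtv(P_n,P)\to\infty$ in probability.
\end{proposition}

\subsection{Smooth $\chi^2$-Divergence}

The $\chi^2$-divergence of $P_n*\Gauss$ from $P*\Gauss$ is
\[
\gchi(P_n\|P)=\int\frac{\big(P_n*\gauss(x)-\rho(x)\big)^2}{\rho(x)}\dd x.
\]

\begin{theorem}[{Limit distribution for $\gchi$; \cite[Theorem~2]{GK}}]\label{thm:chi}
Assume that
\begin{equation}\label{eq:chicond}
\int\frac{s(x)^2}{\rho(x)}\dd x<\infty.
\end{equation}
Then $\BP$ has a version for which $\BP/\sqrt\rho$ is a random element of $L^2(\R^d)$, and for this version
\begin{subequations}
\begin{equation}\label{eq:chilim}
n\gchi(P_n\|P)\dto\int\frac{\big|\BP(x)\big|^2}{\rho(x)}\dd x.
\end{equation}
Moreover, for every $n$,
\begin{equation}\label{eq:chimean}
n\E\big[\gchi(P_n\|P)\big]=\int\frac{s(x)^2}{\rho(x)}\dd x.
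\end{equation}
\end{subequations}
\end{theorem}

This condition is sharp in the same sense as \eqref{eq:tvcond}.

\begin{proposition}[Sharpness of Condition~\eqref{eq:chicond}]\label{prop:chi}
If \eqref{eq:chicond} fails, then $n\gchi(P_n\|P)\to\infty$ in probability.
\end{proposition}

\section{Proofs}

Write $B:=\BP$, and define the smoothed empirical process
\[
G_n(x):=\frac1{\sqrt n}\sum_{i=1}^n\big(\gauss(x-X_i)-\rho(x)\big).
\]
For TV, take $p=1$ and $\dd\mu=\dd x$. For $\chi^2$, take $p=2$ and $\dd\mu=\dd x/\rho(x)$. In both cases $\mu$ is finite on bounded sets. With $\|f\|_p:=(\int|f|^p\dd\mu)^{1/p}$, we have
\begin{equation}\label{eq:norms}
\sqrt n\,\gtv(P_n,P)=\tfrac12\|G_n\|_1,\quad n\gchi(P_n\|P)=\|G_n\|_2^2,
\end{equation}
and Conditions \eqref{eq:tvcond} and \eqref{eq:chicond} both read $\int s^p\dd\mu<\infty$.

\subsection{Proof of Theorems \ref{thm:tv} and \ref{thm:chi}}

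Let $F$ stand for any of the processes $B,G_1,G_2,\dots$. All of them are centered with covariance \eqref{eq:cov}, so
\[
\E\big[|F(x)-F(y)|^2\big]=\Var_P\big(\gauss(x-\cdot)-\gauss(y-\cdot)\big).
\]
Let $[x]_m:=2^{-m}\lfloor2^mx\rfloor$, rounding each coordinate, and let $L:=\sqrt d\,\sup\|\nabla\gauss\|<\infty$. For $y=[x]_m$, the function inside the variance is at most $L2^{-m}$ in absolute value. Hence
\begin{equation}\label{eq:key}
\begin{split}
\E\big[F(x)^2\big]&=s(x)^2,\\
\E\big[|F(x)-F([x]_m)|^2\big]&\le(L2^{-m})^2.
\end{split}
\end{equation}
We integrate these bounds using Tonelli's theorem and Jensen's inequality: every jointly measurable process $H$ satisfies
\begin{equation}\label{eq:tonelli}
\E\big[\|H\|_p^p\big]\le\int\big(\E[H(x)^2]\big)^{p/2}\dd\mu(x),
\end{equation}
with equality if $p=2$. Taking $H=G_n$ proves \eqref{eq:tvmean} and \eqref{eq:chimean}.

\textbf{Step 1 (the version):} By \eqref{eq:key}, for each $x$ the series $\sum_m|B(x)-B([x]_m)|^2$ has finite mean, so $B([x]_m)\to B(x)$ almost surely. Each process $x\mapsto B([x]_m)$ is jointly measurable, being constant in $x$ on each of countably many cubes. Replace $B(x)$ by $\lim_mB([x]_m)$ where this limit exists in $\R$, and by $0$ elsewhere. This gives a jointly measurable version.

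By \eqref{eq:tonelli}, $\|B\|_p<\infty$ outside a null event, on which we set $B\equiv0$. Then $B$ is a Borel random element of $L^p(\mu)$, since that space is separable and $\|B-f\|_p$ is measurable for each $f\in L^p(\mu)$ by Tonelli's theorem. For $p=2$, the isometry $f\mapsto f/\sqrt\rho$ makes $B/\sqrt\rho$ a random element of $L^2(\R^d)$.

\textbf{Step 2 (the limit):} Fix $\epsilon>0$. Choose a bounded cube $K$, and then an integer $m$, so large that
\[
\int_{K^c}s^p\dd\mu+\mu(K)(L2^{-m})^p\le\epsilon^p.
\]
Put $\widehat F(x):=F([x]_m)\mathbf{1}_K(x)$. By \eqref{eq:key} and \eqref{eq:tonelli}, the left side above bounds $\E[\|F-\widehat F\|_p^p]$. Therefore
\begin{equation}\label{eq:approx}
\E\big[\|F-\widehat F\|_p\big]\le\epsilon\quad\text{for all }F\in\{B,G_1,G_2,\dots\}.
\end{equation}

On $K$, the map $x\mapsto[x]_m$ takes finitely many values $z_1,\dots,z_k$. With $w_j:=\mu\{x\in K:[x]_m=z_j\}<\infty$,
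\[
\|\widehat F\|_p=\Big(\sum_{j=1}^kw_j|F(z_j)|^p\Big)^{1/p}.
\]
The CLT in $\R^k$ gives $(G_n(z_j))_{j\le k}\dto(B(z_j))_{j\le k}$, and so $\|\widehat G_n\|_p\dto\|\widehat B\|_p$. Together with \eqref{eq:approx} and the triangle inequality, this shows that for every bounded $1$-Lipschitz $h:\R\to\R$,
\[
\limsup_n\big|\E[h(\|G_n\|_p)]-\E[h(\|B\|_p)]\big|\le2\epsilon.
\]
As $\epsilon$ is arbitrary, $\|G_n\|_p\dto\|B\|_p$. By \eqref{eq:norms}, this proves \eqref{eq:tvlim} and \eqref{eq:chilim}.\qed

\begin{remark}
The proof in \cite{GK} also yields weak convergence of $G_n$ to $B$ in $L^p(\mu)$, and so does this one. Since $\widehat F\in L^p(\mu)$ is a fixed linear function of $(F(z_j))_{j\le k}$, the last display holds with $h(\|\cdot\|_p)$ replaced by any bounded $1$-Lipschitz function on $L^p(\mu)$.
\end{remark}

\subsection{Proof of Propositions \ref{prop:tv} and \ref{prop:chi}}

We restrict expectations to an event on which the integral is bounded. This idea comes from Jeulin's lemma \cite[Lemma~3.22]{Je}; see also \cite[Section~3]{MY}.

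Suppose that $\|G_n\|_p$ does not tend to infinity in probability. Then there are $M<\infty$ and $\eta>0$ such that $A_n:=\{\|G_n\|_p^p\le M\}$ has probability at least $2\eta$ along a subsequence, to which we restrict $n$. Choose $c>0$ with $\PP(|Z|\le c)\le\eta$ for $Z\sim\mathcal{N}(0,1)$. For every $x$,
\[
\E\big[|G_n(x)|^p\mathbf{1}_{A_n}\big]\ge c^ps(x)^p\Big(2\eta-\PP\big(|G_n(x)|\le cs(x)\big)\Big).
\]
If $s(x)>0$, the last probability tends to $\PP(|Z|\le c)$ by the scalar CLT. So for every $x$ the left side has limit inferior at least $\eta c^ps(x)^p$. Tonelli's theorem and Fatou's lemma now give
\[
M\ge\liminf_n\E\big[\|G_n\|_p^p\mathbf{1}_{A_n}\big]\ge\eta c^p\int s^p\dd\mu.
\]
Thus $\int s^p\dd\mu<\infty$. By \eqref{eq:norms}, this is the contrapositive of both propositions.\qed

\appendices

\section{Central Limit Theorem in $\R^k$}\label{app}

Apart from basic measure theory, the proofs use only the following facts \cite[Ch.~2]{vdV}.
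\begin{enumerate}
\item[(i)] If $Y_1,Y_2,\dots$ are i.i.d., bounded and centered in $\R^k$, with a possibly singular covariance matrix $\Sigma$, then $n^{-1/2}\sum_{i=1}^nY_i\dto\mathcal{N}(0,\Sigma)$.
\item[(ii)] If $T_n\dto T$ in $\R^k$ and $g:\R^k\to\R$ is continuous, then $g(T_n)\dto g(T)$.
\item[(iii)] Real random variables satisfy $T_n\dto T$ if and only if $\E[h(T_n)]\to\E[h(T)]$ for all bounded Lipschitz $h$. In that case $\PP(T_n\in A)\to\PP(T\in A)$ for every Borel set $A$ with $\PP(T\in\partial A)=0$.
\end{enumerate}

\end{document}
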